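# On the Price of Choosing the Number of Particles Automatically

Claude

*Autonomous unpublished manuscript*

**Summary.** The sequential particle algorithm of LeGland and Oudjane (2006) chooses the size of each generation automatically. We ask how closely any automatic method can match a particle system whose generation sizes, all at most $T$, are tuned with full knowledge of the model. For the probability of being alive at horizon $n$, with at most $T$ simulations in the last generation, the best worst-case loss factor is exactly $(1+\frac12+\cdots+\frac1T)^n$. For approximation in $\mathbb L^1$, at a fixed horizon and a fixed small accuracy, coming within a factor two of that accuracy has worst-case cost of order $T(\log T)^n$. The order is $T(\log T)^{n-1}$ for binary selection functions and $n\ge2$. The lower bounds allow restarts, pilot runs and backtracking, and can be exponential in $n$ when $T$ is polynomial in $n$. The upper bounds rest on a maximal inequality for particle systems with arbitrary random sizes.

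## 1 Introduction

Let $X_0,\dots,X_n$, with $n\ge1$, be a Markov chain with initial distribution $\eta_0$ and kernels $Q_k$, and let $g_0,\dots,g_n$ be bounded nonnegative selection functions. The objects to be approximated are

$$\langle\gamma_k,\phi\rangle=\mathbb E\Big[\phi(X_k)\prod_{l=0}^k g_l(X_l)\Big]\qquad\text{and}\qquad \mu_k=\frac{\gamma_k}{\langle\gamma_k,1\rangle}.$$

Write $\eta_k=\mu_{k-1}Q_k$, $R_k(x,dx')=Q_k(x,dx')g_k(x')$ and $R_{k:l}=R_k\cdots R_l$, an empty product being the identity. The only standing assumption is $Z=\langle\gamma_n,1\rangle>0$. We let each state record its past, so that $\gamma_n$ is a measure on paths.

LeGland and Oudjane [13] study an algorithm that keeps simulating generation $k$ until its total weight reaches $H\sup g_k$. This prevents extinction whenever the level can be reached, and it controls the local error without knowledge of $\langle\eta_k,g_k\rangle$. They interpret it as an automatic choice of the number of particles [13, Remark 5], and compare it asymptotically with a fixed-size system of the same average cost. This suggests two nonasymptotic questions.

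- Can an automatic method stay alive as often as the best choice of sizes?
- Can it be as accurate as the best choice of sizes, at a comparable cost?

Later work provides unbiased and capped versions of the sequential algorithm [2, 8, 16], and estimates a good allocation of particles from a pilot run [5, 14]. The allocation in [14] targets the asymptotic variance for a fixed model. Survival guarantees in terms of a variance parameter go back to [1]. The lower bounds in [9, 17] concern classes of models defined by the quality of the selection functions, rather than a comparison with a tuned system on the same model.

The closest result in spirit is that of Luby, Sinclair and Zuckerman [15]: not knowing the best restart time of a Las Vegas algorithm costs one logarithmic factor. We find one such factor per generation. The reason is that the size of a generation determines which rare, heavy particles appear and take over, so that both too few and too many particles can be fatal. To our knowledge, neither the lower bounds nor the oracle inequalities below were previously available.

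Section 2 defines the tuned systems, and Section 3 states the results. The maximal inequalities are proved in Section 4. Sections 5, 6 and 7 prove the three theorems, with two lemmas deferred to Appendices A and B.

## 2 Particle Algorithm with Tuned Sizes

A *rule of width $T$* is a particle system, adapted to a filtration $(\mathcal H_k)$, of the following form. Given $\mathcal H_{k-1}$, the draws $\xi_k^1,\dots,\xi_k^T$ are i.i.d. Each selects a parent in generation $k-1$ with probability proportional to $g_{k-1}$ and moves according to $Q_k$. For $k=0$, the draws have distribution $\eta_0$. Generation $k$ consists of the first $N_k$ draws, where $N_k\in\{1,\dots,T\}$ is any $\mathcal H_k$-measurable random variable. Set

$$S_k=\sum_{i=1}^{N_k}g_k(\xi_k^i),\qquad w_k=\frac{S_0\cdots S_{k-1}}{N_0\cdots N_k},\qquad \gamma_k^N=w_k\sum_{i=1}^{N_k}g_k(\xi_k^i)\,\delta_{\xi_k^i},$$

and let $\mu_k^N$ be the normalization of $\gamma_k^N$. At the extinction time $\tau^N=\inf\{k:S_k=0\}$ the system stops, and all later measures $\gamma_k^N$ are zero. A particle is *alive* if the selection functions are positive along its path.

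A rule may depend on the model, and $N_k$ need not be a stopping time. Deterministic sizes are included. So is the sequential algorithm of [13] capped at $T$, with any level in each generation.

For a random measure $\widetilde\gamma$, put

$$\operatorname{err}(\widetilde\gamma)=\frac1Z\sup_{\|\phi\|\le1}\mathbb E|\langle\widetilde\gamma-\gamma_n,\phi\rangle|.$$

The $\mathbb L^1$ error of the corresponding normalized approximation of $\mu_n$ is at most $2\operatorname{err}(\widetilde\gamma)$. The two benchmarks are

$$\pi_T=\sup\mathbb P[\tau^N>n]\qquad\text{and}\qquad e_T=\inf\operatorname{err}(\gamma_n^N),$$

taken over all rules of width $T$ for the given model.

By an *algorithm* we mean any randomized procedure that learns about the model through *calls*. A call in generation $k$ returns a draw from $Q_k(x,\cdot)$, or from $\eta_0$ if $k=0$, together with its weight $g_k$. Calls may be made in any order, and all other computation is free. In the lower bounds, $x$ may be any state. Our own algorithms use only states that they have already simulated.

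*Example 1 (Binary selection).* If each $g_k$ takes only the values 0 and 1, then $S_k$ counts the successful particles and $\langle\gamma_n^N,1\rangle=\prod_kS_k/N_k$. The nonsequential algorithm fixes the denominators, and the sequential algorithm fixes the numerators. A general rule may choose each denominator after inspecting the draws.

## 3 Particle Algorithm with Random Sizes

Let $h_T=1+\frac12+\cdots+\frac1T$. A *harmonic run* of width $T$ takes $N_n=T$ and draws $N_0,\dots,N_{n-1}$ in advance, independently, with

$$\mathbb P[N_k=m]=\frac1{m\,h_T},\qquad 1\le m\le T.$$

Heavy-tailed random population sizes have been used to avoid tuning in evolutionary optimization [4]. In the present setting, the harmonic distribution is exactly optimal.

**Theorem 1.** *Let $n,T\ge1$.*

*(i) On every model, a harmonic run is alive at generation $n$ with probability at least $h_T^{-n}\pi_T$.*

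*(ii) For every $\varepsilon>0$, there is a finite family of finite-state models, differing only in $Q_n$, with the following property. Any algorithm that makes at most $B$ calls in generation $n$ finds, on one of these models, a live particle of generation $n$ with probability at most*

$$(1+\varepsilon)\,\frac BT\,h_T^{-n}\,\pi_T.$$

Taking $B=T$ shows that the constant in (i) cannot be improved, even with unlimited simulation of the earlier generations.

**Corollary 1.** *There is an algorithm with no tuning parameter that, on every model with $Z>0$, almost surely finds a live particle of generation $n$. For every $T$ with $\pi_T\ge\frac12$, its expected number of calls is at most $12(n+2)^2\,T\,h_{2T}^n$.*

The corollary does not need the condition $\langle\mu^N_{k-1}Q_k,g_k\rangle>0$ imposed in [13, Theorems 3 and 4].

In the family used for Theorem 1(ii), $\pi_T$ is small. The next theorem shows that a logarithm per generation is still lost when deterministic sizes give an accurate approximation. It treats two cases together:

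- the *general case*, where $r=n$;
- the *binary case*, where $n\ge2$, all $g_k$ are $\{0,1\}$-valued, and $r=n-1$.

**Theorem 2.** *Let $0<\varepsilon\le1$, $a=\lceil16(n+1)/\varepsilon^2\rceil$, $T\ge a^6$ and $J=\lfloor\log T/(6\log a)\rfloor$. In either case, there is a finite family of finite-state models, differing only in $Q_n$, such that:*

*(i) on each model, some deterministic sizes $N_k\le T$ give $\operatorname{err}(\gamma_n^N)\le\varepsilon$;*

*(ii) any algorithm whose output satisfies $\mathbb E|\widetilde Z/Z-1|\le\frac16$ on all these models makes, on one of them, an expected number of calls at least $TJ^r/(64a)$.*

*Remark 1.* Fix $\varepsilon$ and take $T=a^{12}$, so that $J=2$. The tuned system then has cost polynomial in $n$, whereas the lower bound is exponential in $n$. The models depend on $T$, so there is no conflict with central limit theorems for a fixed model.

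**Theorem 3.** *Let $0<\delta\le\frac1{12}$. In either case, there is an algorithm depending only on $(n,r,T,\delta)$ that makes at most*

$$C\,\delta^{-10}\,8^n(n+1)\,T\,h_T^{\,r}$$

*calls, where $C$ is an absolute constant. On every model of that case with $e_T\le\frac14$, its output satisfies*

$$\operatorname{err}(\widetilde\gamma)\le e_T+7\delta.$$

Combining Theorem 2 with Theorem 3 for $\delta=\varepsilon/7$ gives the following.

**Corollary 2.** *Fix $n$ and $0<\varepsilon\le\frac1{12}$. Among algorithms with error at most $2\varepsilon$ on all models satisfying $e_T\le\varepsilon$, the least worst-case expected number of calls is of order $T(\log T)^n$ as $T\to\infty$. For binary models and $n\ge2$, it is of order $T(\log T)^{n-1}$.*

*Remark 2.* The constants in Corollary 2 depend on $n$ and $\varepsilon$. When $n$ grows, our bounds on the factor per generation are of order $\log T/\log(n/\varepsilon)$ and $\log T$, and we do not close this gap. No optimality is claimed for the power of $\delta$.

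## 4 Maximal Inequalities for Random Numbers of Particles

The averages $\bar Y_m$ of i.i.d. nonnegative variables form a reverse martingale, so

$$\mathbb P\big[\sup_m\bar Y_m>t\big]\le\mathbb E[Y_1]/t.\tag{1}$$

Integrating gives $\mathbb E\sup_m\bar Y_m^{1/2}\le2(\mathbb EY_1)^{1/2}$. Applied conditionally, this yields the first lemma.

**Lemma 1.** *For any rule and any bounded $\phi\ge0$, which may depend on $\mathcal H_{k-1}$,*

$$\mathbb E[\langle\gamma_k^N,\phi\rangle^{1/2}\mid\mathcal H_{k-1}]\le2\,\langle\gamma_{k-1}^N,R_k\phi\rangle^{1/2}.$$

*For $k=0$, the right side is $2\langle\gamma_0,\phi\rangle^{1/2}$.*

The second lemma compares an arbitrary rule with deterministic sizes. Consider particle $i\le N_k$ of generation $k$, with ancestral indices $i_0,\dots,i_k=i$. Define

$$I_0=\{1,\dots,i_0\},\qquad I_l=\{j\le i_l:\text{ the parent of }\xi_l^j\text{ has its index in }I_{l-1}\}.$$

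The *elder system* $\omega^{k,i}$ consists of the ordered lists of states indexed by $I_0,\dots,I_k$. It is part of the original system, and each list ends with an ancestor of the given particle.

Write $\mathbb E_m$ for expectation under deterministic sizes $m=(m_0,\dots,m_k)\in\{1,\dots,T\}^{k+1}$, and $\omega$ for the whole system up to generation $k$. Set

$$c(1)=h_T,\qquad c(j)=\frac1{j-1}\quad(2\le j\le T),\qquad c(m)=\prod_l c(m_l).$$

**Lemma 2.** *Let $F(\omega,y)\ge0$ be invariant under reordering within each list of $\omega$. For any rule of width $T$,*

$$\mathbb E\sum_{i=1}^{N_k}F(\omega^{k,i},\xi_k^i)\le\sum_m\frac1{m_0\cdots m_k}\,\mathbb E_m\sum_{i=1}^{m_k}F(\omega,\xi_k^i),\tag{2}$$

$$\mathbb E\Big[w_k\sum_{i=1}^{N_k}F(\omega^{k,i},\xi_k^i)\Big]\le\sum_mc(m)\,\mathbb E_m\Big[w_k\sum_{i=1}^{m_k}F(\omega,\xi_k^i)\Big].\tag{3}$$

*Proof.* Let $\mathcal L$ be the event that generations $0,\dots,k$ exist and that their last particles form a line of descent. We show by induction that, for every nonnegative function $G$ of the ordered lists,

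$$\mathbb E\sum_iG(\omega^{k,i})\le\sum_m\mathbb E_m[G(\omega);\mathcal L],\tag{4}$$

$$\mathbb E\Big[w_k\sum_iG(\omega^{k,i})\Big]\le\sum_mc(m)\,\mathbb E_m[S_0\cdots S_{k-1}\,G(\omega);\mathcal L].\tag{5}$$

For $k=0$, extend the sum to $i\le T$, using $1/N_0\le1/i\le c(i)$ for (5).

For the induction step, condition on $\mathcal H_{k-1}$ and fix a particle $i$ of generation $k-1$ with positive weight. Let $S'$ be the total weight of the last list of $\omega^{k-1,i}$, and put $\sigma=S'/S_{k-1}$. Extend the draws of generation $k$ to an infinite i.i.d. sequence. Call a draw *inner* if its parent belongs to that list, and let $\theta_j$ be the index of the $j$-th inner draw.

The inner draws, together with their parents, are i.i.d. and independent of $(\theta_j)$. They are distributed as draws made from the elder system alone. If the $j$-th inner draw is a child of $i$, its elder system is $\omega^{k-1,i}$ followed by the list of the first $j$ inner draws. Let $\Lambda_jG(\omega^{k-1,i})$ be the expectation of $G$ at this extended system, multiplied by the indicator that the $j$-th inner draw is a child of $i$. Set $\Lambda_jG=0$ if $i$ has weight zero.

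The conditional expectation of the sum of $G$ over the retained children of $i$ is at most $\sum_{j\le T}\Lambda_jG(\omega^{k-1,i})$. Summing over $i$ and applying the induction hypothesis gives (4).

For (5), note that $w_k=w_{k-1}S'/(\sigma N_k)$, and that a retained child satisfies $\theta_j\le N_k\le T$. By independence, it suffices to check that

$$\mathbb E\Big[\frac{1_{\{\theta_j\le T\}}}{\sigma\theta_j}\Big]\le c(j).$$

For $j\ge2$, this follows from Haldane's identity $\mathbb E[(j-1)/(\theta_j-1)]=\sigma$ [10]. For $j=1$, the left side is $\sum_{t\le T}(1-\sigma)^{t-1}/t\le h_T$. The induction hypothesis, applied to $S'\sum_jc(j)\Lambda_jG$, now gives (5).

Finally, take $G(\omega)=F(\omega,y)$, where $y$ is the last state of the last list. Under $\mathbb E_m$, the $m_0\cdots m_k$ possible sequences of ancestral indices contribute equally, by relabelling. Therefore

$$\mathbb E_m\sum_iF(\omega,\xi_k^i)=m_0\cdots m_k\,\mathbb E_m[G(\omega);\mathcal L].$$

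The same holds with the symmetric factor $S_0\cdots S_{k-1}$ inserted. This turns (4) and (5) into (2) and (3). □

## 5 Proof of Theorem 1

*Proof of (i).* Put $f=Q_n1_{\{g_n>0\}}$ and $\psi(u)=1-(1-u)^T$. For a system $\omega$ ending at generation $n-1$, let $S$ and $U$ be the sums of $g_{n-1}$ and $g_{n-1}f$ over its last list. The probability that at least one of $T$ further draws is alive is

$$\psi(U/S)=\sum_iF(\omega,\xi_{n-1}^i),\qquad F(\omega,y)=g_{n-1}(y)f(y)\,\frac{\psi(U/S)}U,$$

with $F=0$ if $U=0$.

The function $\psi$ is increasing and concave, and $\psi(0)=0$. Hence $\psi(U/S)/U$ does not decrease when first $U$ and then $S$ are replaced by their values in a subsystem. It follows that $F(\omega,\xi_{n-1}^i)\le F(\omega^{n-1,i},\xi_{n-1}^i)$. By (2),

$$\mathbb P[\tau^N>n]\le\sum_m\frac{\mathbb E_m\psi(U/S)}{m_0\cdots m_{n-1}}.$$

The right side is $h_T^n$ times the survival probability of a harmonic run. □

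*Proof of Corollary 1.* In phase $i=0,1,\dots$, make $\lceil2(n+2)h_{2^i}^n\rceil$ harmonic runs of width $2^i$, stopping as soon as one survives. Phase $i$ costs at most $C_i=2(n+2)^2\,2^ih_{2^i}^n$, and $2\le C_{i+1}/C_i\le2^{n+1}$.

Suppose $\pi_T\ge\frac12$. From $i_0=\lceil\log_2T\rceil$ on, each phase fails with probability at most $e^{-(n+2)}\le2^{-(n+2)}$. The expected cost is therefore at most $3C_{i_0}$, which gives the stated bound. Such a $T$ exists whenever $Z>0$, because the extinction probability of a system of constant size tends to zero as that size grows [7, Theorem 7.4.1]. □

Both lower bounds hide a target in the last transition. Consider models indexed by $(s,p)$, with $s$ in a finite set $\mathcal S$, that agree up to generation $n-1$ and satisfy

$$X_n=(X_{n-1},y),\qquad g_n=y\in\{0,1\},\qquad\mathbb P[y=1\mid X_{n-1}]=p\,1_{A_s}(X_{n-1}),\tag{6}$$

where the sets $A_s$ are disjoint.

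**Lemma 3.** *Fix an algorithm, $B\ge0$ and $\bar p\le1$. There are an $s$ and a coupling of the runs on the models $(s,p)$, $p\le\bar p$, with the following property. With probability at least $1-B\bar p/|\mathcal S|$, these runs coincide and see only $y=0$ for as long as at most $B$ calls have been made in generation $n$.*

*Proof.* Use common randomness, and realize each $y$ by comparing a fresh uniform variable with $p1_{A_s}$. Consider the reference run in which every $y$ is zero. Let $B_s$ count the calls from $A_s$ among its first $\lfloor B\rfloor$ calls in generation $n$. Some $s$ has $\mathbb EB_s\le B/|\mathcal S|$. The uniform variables are independent of the reference run, so the probability that one of those $B_s$ variables is below $\bar p$ is at most $\bar p\,\mathbb EB_s$. □

*Proof of Theorem 1(ii).* In each generation $k<n$, append to the state an independent pair $(j_k,l_k)$, uniform on $\{1,\dots,J\}\times\{1,\dots,D\}$. Put $g_k=\beta^{j_k-J}$ with $\beta>1$. Use (6) with $A_s=\{(l_0,\dots,l_{n-1})=s\}$. By Lemma 3, the algorithm succeeds with probability at most $Bp/D^n$ for some $s$.

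Consider the rule that ends generation $k<n$ at the first draw whose $j_k$ is a strict record and whose label is $s_k$. If there is no such draw, it takes $N_k=T$. It also takes $N_n=T$.

Let $\nu$ be the number of strict records among $T$ draws. The generations end at such a draw independently, each with probability $\lambda=\mathbb E[1-(1-1/D)^\nu]$. Given that they all do, each draw selects the last particle of the previous generation with probability at least $1-T/\beta$. Thus, for every $s$,

$$\pi_T\ge\lambda^n\,(1-nT^2/\beta)\,\big(1-(1-p)^T\big).$$

Now $\mathbb E\nu\to h_T$ as $J\to\infty$, and $D\lambda\to\mathbb E\nu$ as $D\to\infty$. Taking $J,D,\beta$ large and $p$ small gives $\pi_T\ge(1+\varepsilon)^{-1}Tp\,(h_T/D)^n$, which proves the claim. □

## 6 Proof of Theorem 2

We use the following variant of the variance estimates of [6]. It is proved in Appendix A.

**Lemma 4.** *Let the sizes be deterministic. Suppose that, for each $k$, all the functions $g_kR_{k+1:l}1$, $k\le l\le n$, attain their maximum at a common state $t_k$. If*

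$$\Delta=\sum_{k=0}^n\frac1{N_k\,\eta_k(\{t_k\})}<1,$$

*then $\langle\gamma_n^N,1\rangle/Z$ has variance at most $\Delta/(1-\Delta)$.*

**The models.** Put $b=a^2$. A *class* $j\in\{1,\dots,J\}$ has probability $q_j=b^{-j}$ and fitness $v_j=b^{2(j-J)}$. Class 0 has the remaining probability and fitness 0. Rarer classes thus carry more total weight, and

$$\bar v_j:=\sum_{i\le j}q_iv_i\le\frac b{b-1}\,q_jv_j.\tag{7}$$

In the general case, each generation $k<n$ appends an independent class $j_k$ to the state, and $g_k=v_{j_k}$.

In the binary case, all particles of generation 0 are alive. For $1\le k\le n-1$, a particle is alive with probability $v_{j_{k-1}}$, and $g_k$ is the indicator of this event. Each live particle of generation $k\le n-2$ appends an independent class $j_k$.

In both cases, use (6) with

$$A_s=\{X_{n-1}\text{ is alive and }(j_0,\dots,j_{r-1})=s\},\qquad s\in\{1,\dots,J\}^r,\qquad p\in\{a/T,\,4a/T\}.$$

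*Proof of (i).* In the general case, put $d_k=q_{s_k}$ for $k<n$. In the binary case, put

$$d_0=q_{s_0},\qquad d_k=q_{s_{k-1}}v_{s_{k-1}}q_{s_k}\ \ (1\le k\le n-2),\qquad d_{n-1}=q_{s_{n-2}}v_{s_{n-2}}.$$

Choose $N_k=a/d_k$ for $k<n$, and $N_n=T$. The numbers $a/d_k$ are integers bounded by $ab^{3J-1}\le T$.

Define a *truncated model* by replacing any class above $s_k$ drawn in generation $k$ with class 0. It has the same value of $Z$. In this model, the hypothesis of Lemma 4 holds with $t_k$ the live state whose classes all agree with $s$. Indeed, $g_kR_{k+1:n}1$ vanishes away from $t_k$. For $l<n$, the function $g_kR_{k+1:l}1$ vanishes on dead states, and on live states it is either constant or proportional to $v_{j_k}$.

By (7),

$$\prod_{k<r}\frac{q_{s_k}v_{s_k}}{\bar v_{s_k}}\ge(1-1/b)^n\ge\frac12.$$

The truncated model therefore satisfies $\eta_k(\{t_k\})\ge d_k/2$ for $k<n$, and $\eta_n(\{t_n\})\ge p/2$. Hence $\Delta\le2(n+1)/a\le\varepsilon^2/8$.

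Couple the original and truncated systems until the first replacement. We claim that the expected number of replacements in each generation of the truncated system is at most $2a/(b-1)$. In the general case, this follows from $\sum_{j>s_k}q_j\le q_{s_k}/(b-1)$.

In the binary case, we also use that the newest classes of the live particles are i.i.d. A draw in generation $k\ge1$ is therefore alive with unconditional probability at most $\bar v_{s_{k-1}}\le2q_{s_{k-1}}v_{s_{k-1}}$, and the claim follows. The two systems thus differ with probability at most $2n/(a-1)\le\varepsilon^2/8$.

Let $\bar W$ and $\bar W'$ be their final masses divided by $Z$. Both have mean one, since the sizes are deterministic. Consequently

$$\mathbb E|\bar W-1|=2\,\mathbb E(1-\bar W)_+\le\mathbb E|\bar W'-1|+\frac{\varepsilon^2}4\le\frac\varepsilon{\sqrt7}+\frac{\varepsilon^2}4<\varepsilon.$$

The measures $\gamma_n$ and $\gamma_n^N$ are carried by the same single path, so the left side equals $\operatorname{err}(\gamma_n^N)$. □

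*Proof of (ii).* Apply Lemma 3 with $\bar p=4a/T$ and $B=TJ^r/(16a)$. For the resulting $s$, the coupling fails with probability at most $\frac14$.

Suppose that the expected cost on $(s,a/T)$ is less than $B/4$. That run then stops within $B$ calls with probability at least $\frac34$. With probability at least $\frac12$, the outputs on $(s,a/T)$ and $(s,4a/T)$ therefore agree. The two true values are $Z$ and $4Z$, and

$$|x/Z-1|+|x/(4Z)-1|\ge\tfrac34\qquad\text{for every real }x.$$

The two errors sum to at least $\frac38>\frac13$, a contradiction. □

*Remark 3.* Dead ends play no essential role. Replace the zero success probabilities in (6), and $v_0$ in the binary case, by a sufficiently small positive number. The models are finite, the arguments involve boundedly many draws, and both final inequalities are strict. Theorem 2 therefore persists, and now $Q_kg_k>0$ at every live state, which is the sufficient condition of [13].

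*Remark 4.* In the general case, a single pass cannot achieve Theorem 3 at any width. Replace $v_j$ by $\beta^{j-J}$ with $\beta\ge b^2$, which leaves the proof of (i) unchanged. Take a rule of width $B$ whose sizes before generation $n$ do not depend on $Q_n$. Except with probability $nB^2/\beta$, every draw selects a parent of the highest class present. All final draws then start from the sequence of these highest classes, whose law does not depend on $s$. For some $s$, the rule survives with probability at most $J^{-n}+nB^2/\beta$, and $\beta$ is arbitrary.

## 7 Proof of Theorem 3

The algorithm makes many runs with random sizes, and divides the contribution of each path by an estimate of how often it is found. This is the coverage method of Karp, Luby and Madras [11, 12]. The frequencies are estimated with the conditional particle system of Andrieu, Doucet and Holenstein [3].

A *basic run* draws $N_0,\dots,N_{r-1}$ in advance, independently, with probabilities proportional to $c(1),\dots,c(T)$. It takes $N_k=T$ for $k\ge r$. It returns $W=\langle\gamma_n^N,1\rangle$ and, if $W>0$, a path $X$ drawn from $\mu_n^N$.

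A *pinned run* along a live path $x$ draws its sizes in the same way. Its first particle in generation $k$ is $x_k$, and all other particles are drawn as usual. Write $\mathbb E^x$ for the corresponding expectation. For $F\ge0$ depending on a path and on the unordered generations,

$$\mathbb E\int F(x,\omega)\,\gamma_n^N(dx)=\int\mathbb E^x[F(x,\omega)]\,\gamma_n(dx).\tag{8}$$

To check this standard identity, fix the sizes and a sequence of ancestral indices. That line carries $x$ with the probability factor

$$\eta_0(dx_0)\prod_{k=1}^n\frac{g_{k-1}(x_{k-1})\,Q_k(x_{k-1},dx_k)}{S_{k-1}},$$

while the other particles are drawn as in a pinned run. Multiplying by $w_ng_n(x_n)$ and summing over the $N_0\cdots N_n$ index sequences gives (8).

For $z>0$, define

$$\alpha_z(x)=\mathbb E^x\Big[\frac z{z+W}\Big].$$

The next lemma, proved in Appendix B, is where the comparison with all rules enters.

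**Lemma 5.** *Put $\kappa=1764\cdot4^n\delta^{-3}$ and $K=128\,\kappa\,(2h_T)^r\delta^{-3}$. Then*

$$\mu_n\{\alpha_Z<1/K\}\le e_T+2\delta.$$

Let $L=\lceil K/\delta\rceil$ and $M=\lceil2L/\delta^3\rceil$. A *trial at scale $z$* starts from a basic run $(X,W)$ and accepts it with probability $W/(z+W)$. If it is accepted, independent pinned runs are made along $X$. A pinned run with mass $W'$ is declared a success with probability $z/(z+W')$. The trial ends at the first success or after $L$ pinned runs.

Let $Y\in[0,L]$ be the number of pinned runs in the trial. Given acceptance and $X$, its mean is $(1-(1-\alpha_z(X))^L)/\alpha_z(X)$. Hence (8) gives

$$z\,\mathbb E[Y\phi(X)]=\langle\gamma^z,\phi\rangle,\qquad\text{where}\quad\gamma^z=\big(1-(1-\alpha_z)^L\big)\gamma_n\le\gamma_n.\tag{9}$$

Since $\alpha_z$ increases with $z$ and $(1-1/K)^L\le\delta$, Lemma 5 implies

$$\langle\gamma_n-\gamma^z,1\rangle\le(e_T+3\delta)Z\le Z/2\qquad\text{for }z\ge Z.\tag{10}$$

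**First stage: finding the scale.** Make $8M$ basic runs, and attach an independent uniform variable $\upsilon_i$ to each. If all $W_i$ vanish, output zero. Otherwise, go through $z\in2^{\mathbb Z}$ in decreasing order and perform the trials at scale $z$ on these runs, accepting run $i$ when $\upsilon_i\le W_i/(z+W_i)$. The search starts at the largest $z$ for which some run is accepted. Stop as soon as $M$ pinned runs have been made in total, and let $\widehat z$ be the current scale.

Let $\Sigma_z$ be the number of pinned runs that the complete set of trials at scale $z$ would use. Then

$$\mathbb E\Sigma_z\le8MZ/z,\qquad\operatorname{var}\Sigma_z\le L\,\mathbb E\Sigma_z.$$

For the dyadic $z\in[Z,2Z)$, (10) gives $\mathbb E\Sigma_z\ge2M$. By Chebyshev's inequality, $\mathbb P[\Sigma_z<M]\le2L/M\le\delta^3$. By Markov's inequality,

$$\mathbb P[\widehat z>16Z/\delta]\le\frac1M\sum_{z>16Z/\delta}\frac{8MZ}z\le\delta.$$

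Thus $Z\le\widehat z\le16Z/\delta$ with probability at least $1-\delta-\delta^3$.

**Second stage: estimation.** Make $8M$ fresh trials at scale $\widehat z$, and output

$$\widetilde\gamma=\frac{\widehat z}{8M}\sum_iY_i\,\delta_{X_i}.$$

If this stage would require more than $16M$ pinned runs, abort and output zero.

Condition on $\widehat z\in[Z,16Z/\delta]$, and let $\|\phi\|\le1$. Without the abort, the bias of $\langle\widetilde\gamma,\phi\rangle$ is bounded by (10), and its variance is at most $\widehat zLZ/(8M)\le\delta^2Z^2$. The number of pinned runs has mean at most $8M$ and variance at most $8ML$. The abort therefore has probability at most $\delta^3$, and adds at most $\delta^3Z$ to the error.

For any other outcome of the first stage, (9) bounds the conditional error by $2Z$. Altogether,

$$\operatorname{err}(\widetilde\gamma)\le e_T+4\delta+\delta^3+2(\delta+\delta^3)\le e_T+7\delta.$$

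At most $33M$ runs are made, each with at most $(n+1)T$ calls. Since $M=O(\delta^{-10}8^nh_T^r)$, the theorem follows. □

## A Proof of Lemma 4

Put $\bar W_l=\langle\gamma_l^N,1\rangle/\langle\gamma_l,1\rangle$ and $\bar W_{-1}=1$. For fixed $l$, the variables

$$\langle\gamma_k^N,R_{k+1:l}1\rangle/\langle\gamma_l,1\rangle,\qquad 0\le k\le l,$$

form a martingale with mean one and final value $\bar W_l$. With $f=g_kR_{k+1:l}1$, we have

$$f^2\le f(t_k)\,f\qquad\text{and}\qquad f(t_k)\le\frac{\langle\eta_k,f\rangle}{\eta_k(\{t_k\})}=\frac{\langle\gamma_l,1\rangle}{\langle\gamma_{k-1},1\rangle\,\eta_k(\{t_k\})},$$

where $\langle\gamma_{-1},1\rangle=1$. By conditional independence of the draws, the $k$-th increment has second moment at most $\mathbb E[\bar W_{k-1}\bar W_l]/(N_k\eta_k(\{t_k\}))$.

Let $m_2=\max_l\mathbb E\bar W_l^2$, which is finite. The Cauchy–Schwarz inequality gives $\operatorname{var}\bar W_l\le\Delta m_2$ for every $l$. Thus $m_2\le1+\Delta m_2$, and the lemma follows. □

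## B Proof of Lemma 5

For a live path $x$, define functions $u_k^x$ by

$$u_n^x=1,\qquad u_{k-1}^x=R_ku_k^x+\frac{g_k(x_k)\,u_k^x(x_k)}T\qquad(r\le k\le n).$$

Let $A=\{\alpha_Z<1/K\}$, and suppose that $\mu_n(A)>e_T+2\delta$. For any rule, put

$$V(x)=\langle\gamma_{r-1}^N,u_{r-1}^x\rangle,\qquad\Theta=\mathbb E\int_A\min\Big(1,\frac Z{V(x)}\Big)\,(\gamma_{r-1}^NR_{r:n})(dx).$$

Let $\Theta^*$ be the value of $\Theta$ for a basic run. We bound $\Theta$ from above for every rule, and from below for an accurate rule.

**Step 1: the basic run.** In a pinned run, $N_k=T$ for $k\ge r$. The conditional mean of $\langle\gamma_k^N,u_k^x\rangle$ given the earlier generations is therefore at most $\langle\gamma_{k-1}^N,u_{k-1}^x\rangle$. Hence the conditional mean of $W$ given generations $0,\dots,r-1$ is at most $V(x)$. Jensen's inequality gives

$$\alpha_Z(x)\ge\mathbb E^x\frac Z{Z+V(x)}\ge\frac12\,\mathbb E^x\min\Big(1,\frac Z{V(x)}\Big).$$

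In a basic run, the conditional mean of $\gamma_n^N$ given those generations is $\gamma_{r-1}^NR_{r:n}$. By (8),

$$\Theta^*\le2\int_A\alpha_Z\,d\gamma_n<\frac{2Z}K.\tag{11}$$

**Step 2: an arbitrary rule.** Let $U_x$ be the sum of $g_{r-1}u_{r-1}^x$ over generation $r-1$, so that $V(x)=w_{r-1}U_x$. Then

$$\Theta=\mathbb E\sum_ig_{r-1}(\xi_{r-1}^i)\int_AR_{r:n}(\xi_{r-1}^i,dx)\,\min\Big(w_{r-1},\frac Z{U_x}\Big).$$

Let $U_x'$ and $V'(x)$ be the same quantities computed from the elder system of particle $i$, using its own sizes. Since $U_x'\le U_x$,

$$\min\Big(w_{r-1},\frac Z{U_x}\Big)\le w_{r-1}1_{\{V'(x)\le Z\}}+\frac Z{U_x'}1_{\{V'(x)>Z\}}.$$

Apply (3) to the first term and (2) to the second, and use $1/j\le c(j)$. Under $\mathbb E_m$, the two terms recombine into $\min(w_{r-1},Z/U_x)$. Since $\sum_jc(j)\le2h_T$, (11) yields

$$\Theta\le(2h_T)^r\,\Theta^*<\frac{\delta^3Z}{64\kappa}.\tag{12}$$

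**Step 3: the size of $V$.** We show that, under any rule, with probability at least $1-\delta/2$,

$$V(x)\le\kappa Z\quad\text{for every live particle }x\text{ of generation }n.\tag{13}$$

Put $Z_k=\langle\gamma_k^N,R_{k+1:n}1\rangle$, $Z_{-1}=Z$ and $\bar Z=Z_{n-2}+Z_{n-1}+Z_n$. Lemma 1 gives $\mathbb EZ_k^{1/2}\le2^{k+1}Z^{1/2}$. By Markov's inequality,

$$\mathbb P[\bar Z>196\cdot4^n\delta^{-2}Z]\le\delta/4.$$

Because $N_n\le T$, every live particle $x$ of generation $n$ satisfies

$$\langle\gamma_{n-1}^N,u_{n-1}^x\rangle\le Z_{n-1}+Z_n.$$

This proves (13) in the general case.

In the binary case, put $p^N=\langle\mu_{n-2}^N,R_{n-1}1\rangle$. Expand $u_{n-2}^x$, and use that $x_{n-1}$ belongs to a generation of size at most $T$. This gives

$$V(x)\le Z_{n-2}+\frac{\langle\gamma_{n-2}^N,1\rangle\,p^N}T+\langle\gamma_{n-1}^N,u_{n-1}^x\rangle\le\Big(1+\frac{p^NN_{n-1}}{S_{n-1}}\Big)\bar Z,$$

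where the last inequality uses $Z_n\ge\langle\gamma_{n-2}^N,1\rangle S_{n-1}/(N_{n-1}T)$.

Let $\theta_j$ be the index of the $j$-th live draw in an infinite extension of generation $n-1$. Since $N_{n-1}<\theta_{S_{n-1}+1}$ and $S_{n-1}\ge1$,

$$\frac{p^NN_{n-1}}{S_{n-1}}\le2\sup_j\frac{p^N\theta_j}j.$$

Apply (1), conditionally, to the geometric gaps between the $\theta_j$. The right side exceeds $8/\delta$ with probability at most $\delta/4$. As $1+8/\delta\le9/\delta$, (13) follows.

**Step 4: an accurate rule.** Choose a rule with $\operatorname{err}(\gamma_n^N)<\mu_n(A)-2\delta$. Then $\mathbb E\min(1,\gamma_n^N(A)/Z)>2\delta$, and hence $\mathbb P[\gamma_n^N(A)>\delta Z]\ge\delta$.

The random set $A'=A\cap\{V\le\kappa Z\}$ is determined by $\mathcal H_{r-1}$. By (13), $\mathbb P[\gamma_n^N(A')>\delta Z]\ge\delta/2$. Applying Lemma 1 at most twice, and then Jensen's inequality,

$$\frac\delta2\sqrt{\delta Z}\le\mathbb E\big[\gamma_n^N(A')^{1/2}\big]\le4\,\big(\mathbb E[\gamma_{r-1}^NR_{r:n}(A')]\big)^{1/2}\le4\sqrt{\kappa\Theta}.$$

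Thus $\Theta\ge\delta^3Z/(64\kappa)$, which contradicts (12). □
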